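\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\dng}[1]{{\sim}{#1}}
\newcommand{\dg}[1]{\mathrm{dg}({#1})}
\newcommand{\atom}[1]{\mathrm{atom}({#1})}
\newcommand{\head}[1]{\mathrm{h}({#1})}
\newcommand{\pbody}[1]{\mathrm{b}^+({#1})}
\newcommand{\nbody}[1]{\mathrm{b}^-({#1})}
\newcommand{\sm}[1]{\mathrm{sm}({#1})}
\newcommand{\reg}[1]{\mathrm{reg}({#1})}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}

\title{\bf Counting Stable Models beyond the\\ Positive Feedback Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A finite ground normal logic program has at most $2^{\tau^+}$ stable models, where $\tau^+$ is the least number of atoms meeting all positive cycles of its dependence graph.
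We improve this bound in three ways, using only \emph{choice cycles}, that is, positive cycles that contain a negative arc.
First, for all such programs we replace $\tau^+$ by a colouring parameter $\kappa\le\tau^+$, which can equal $1$ while $\tau^+$ is arbitrarily large.
The new bound also holds for regular models, and so proves a conjecture of Trinh, Benhamou, Soliman and Fages.
Second, for a planar dependence graph without negative cycles, the maximum number of stable models is $2^{\Theta(\nu)}$, where $\nu$ is the maximum number of disjoint choice cycles.
This holds although the number of atoms needed to meet these cycles is not bounded by any function of $\nu$.
Third, we characterize the finite dependence graphs that allow at most two stable models.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In Answer Set Programming (ASP), the solutions of a problem are represented by the stable models of a Logic Program (LP)~\cite{GL88}.
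Static analysis asks how much can be learned about these models without computing them, typically from the signed Dependence Graph (DG) of the program.
Throughout this paper, LPs are finite, ground and normal.

Trinh and Benhamou~\cite{TB24} approached this question through Boolean Networks (BNs).
They showed that an LP has a stable model if its DG has no negative cycle, and has at most one if its DG has no positive cycle.
They extended the second statement to the \emph{positive feedback bound}~\cite[Proposition~10]{TB24}
\begin{equation}\label{eq:old}
|\sm{P}|\le 2^{\tau^+},
\end{equation}
where $\sm{P}$ is the set of stable models of $P$ and $\tau^+$ is the least number of atoms meeting all positive cycles of the DG.
This is the counterpart of Aracena's bound on the fixed points of a BN~\cite{Ara08}.

Several related results are known.
Call a positive cycle a \emph{choice cycle} if it has a negative arc, and let $\tau\le\tau^+$ be the least number of atoms meeting all choice cycles.
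Lin and Zhao~\cite{LZ04} proved that an LP with $k$ choice cycles has at most $2^k$ stable models, and the backdoor method of Fichte and Szeider~\cite{FS15} gives the bound $2^\tau$.
For regular models, which include the stable ones, Trinh, Benhamou, Soliman and Fages~\cite{TBSF24,TBSF25} obtained $3^{\tau^+}$ in general and $2^{\tau^+}$ for tight LPs.
They conjectured that $2^{\tau^+}$ is always valid.
For BNs, Aracena, Richard and Salinas~\cite{ARS17} gave refinements that combine a feedback vertex set with the number of disjoint cycles.
All these bounds tend to infinity with $\tau$.

We show that a large value of $\tau$ need not allow many models, and we prove bounds that take this into account.
Let $\nu$ be the maximum number of vertex-disjoint choice cycles.
\begin{enumerate}
\item Every LP has at most $2^\kappa$ regular models (Theorem~\ref{thm:kappa}).
Here $\kappa\le\tau$ counts families of choice cycles that meet \emph{pairwise} in a compatible way, rather than families with a common vertex.
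This implies~\eqref{eq:old}, the bound $2^\tau$, and the above conjecture.
There are graphs on $n$ vertices with $\kappa=1$ and $\tau=\Omega(\sqrt n)$.

\item If the DG is planar and has no negative cycle, then the LP has at most $2^{c\nu}$ regular models, for an absolute constant $c$ (Theorem~\ref{thm:planar}).
This is optimal up to $c$ for each individual graph, since every DG is the DG of an LP with $2^\nu$ stable models.
It cannot be deduced from a feedback bound: in this class, $\tau$ is unbounded even when $\nu=1$.
We prove the theorem in a more general form that contains~\eqref{eq:old}.

\item A signed graph is the DG of an LP with three or more stable models if and only if it contains a configuration of three choice cycles that we call a triad (Theorem~\ref{thm:triad}).
There are graphs with no triad, only negative arcs, and arbitrarily large $\tau$.
\end{enumerate}
These results concern the number of models.
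The existence theorem of~\cite{TB24} is not strengthened here.

Section~\ref{sec:prelim} fixes the notation, and Section~\ref{sec:main} contains the results and their proofs.
Section~\ref{sec:discussion} comments on their scope, and Section~\ref{sec:conclusion} lists open questions.

\section{Preliminaries}
\label{sec:prelim}

An LP $P$ consists of a finite set $\atom{P}$ of atoms and a finite set of rules
$p\gets p_1\land\dots\land p_m\land\dng{p_{m+1}}\land\dots\land\dng{p_k}$ over these atoms.
For such a rule $r$ we write $\head{r}=p$, $\pbody{r}=\{p_1,\dots,p_m\}$ and $\nbody{r}=\{p_{m+1},\dots,p_k\}$.
A rule with $k=0$ is a \emph{fact}.
We identify a set of atoms with its indicator function, which we call a \emph{state}.

For a state $M$, let $\Gamma(M)$ be the least set of atoms that contains $\head{r}$ whenever it contains $\pbody{r}$ and $\nbody{r}\cap M=\emptyset$.
The operator $\Gamma$ reverses inclusion.
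A \emph{stable model} is a state $M$ with $\Gamma(M)=M$.
A \emph{partial stable model}~\cite{Prz90} is a pair $(T,U)$ with $T\subseteq U$, $T=\Gamma(U)$ and $U=\Gamma(T)$.
The atoms in $T$ are true and those outside $U$ are false.
A pair $(T',U')$ \emph{extends} $(T,U)$ if $T\subseteq T'$ and $U'\subseteq U$.
The \emph{regular models}~\cite{YY94} are the partial stable models that are maximal under extension, and $\reg{P}$ denotes their set.
If $M$ is stable then $(M,M)$ is regular, so $|\sm{P}|\le|\reg{P}|$.

The DG $\dg{P}$ has vertex set $\atom{P}$.
For each rule $r$, it has a positive arc to $\head{r}$ from every atom of $\pbody{r}$, and a negative arc to $\head{r}$ from every atom of $\nbody{r}$.
The \emph{literal} of an arc leaving $u$ is $u$ if the arc is positive and $\dng{u}$ otherwise.
The BN encoding of $P$ maps a state $x$ to the set of heads of the rules whose bodies are true in $x$.
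Its fixed points are the \emph{supported models}.
A supported model $M$ satisfies $\Gamma(M)\subseteq M$.
The LP is \emph{tight} if its DG has no cycle made of positive arcs, and then its stable and supported models coincide~\cite{Fag94}.

All graphs are finite and may have loops and parallel arcs of opposite signs.
Cycles are directed and do not repeat vertices, and ``disjoint'' means vertex-disjoint.
Planarity and connectedness refer to the underlying undirected graph.
A cycle or walk is \emph{positive} if it has an even number of negative arcs, and \emph{negative} otherwise.
For a signed graph $G$, the numbers $\nu(G)\le\tau(G)\le\tau^+(G)$ are defined as in Section~\ref{sec:intro}, and
\[
s(G)=\max\{|\sm{P}| : \dg{P}=G\}.
\]

A \emph{phase} of a positive cycle $C$ is a map $V(C)\to\{0,1\}$ that takes equal values at the ends of each positive arc of $C$ and different values at the ends of each negative arc.
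There are exactly two phases, $\varphi$ and $1-\varphi$.

If $G$ has no negative cycle, then it has a \emph{balancing}: a map $b\colon V(G)\to\{0,1\}$ that restricts to a phase of every cycle.
Indeed, every closed walk is then positive.
If we fix a root in each strong component, all walks from the root to a vertex $v$ of its component have the same sign, and $b(v)$ can record this sign.

\section{Main Results}
\label{sec:main}

The main new results are Theorems~\ref{thm:kappa}, \ref{thm:planar} and~\ref{thm:triad}.
Lemma~\ref{lem:cycles} refines the classical fact that two fixed points of a BN differ on a positive cycle~\cite{Ara08,TB24}.
Lemma~\ref{lem:conflict} and Proposition~\ref{prop:lower} are elementary and are proved for completeness.
Theorem~\ref{thm:dsw} is quoted from the literature.

\subsection{Regular Models and Choice Cycles}

We first show that distinct regular models contradict each other.

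\begin{lemma}\label{lem:conflict}
For any two distinct regular models of an LP, some atom is true in one and false in the other.
\end{lemma}
\begin{proof}
Suppose that the regular models $(T,U)$ and $(T',U')$ have no such atom.
Then $T_0=T\cup T'$ is contained in $U_0=U\cap U'$.
Put $T_{n+1}=\Gamma(U_n)$ and $U_{n+1}=\Gamma(T_n)$.
Since $\Gamma$ reverses inclusion, $T_0\subseteq T_1\subseteq U_1\subseteq U_0$, and by induction $T_n\subseteq T_{n+1}\subseteq U_{n+1}\subseteq U_n$.
The sequence stabilizes at a partial stable model that extends both given models.
By maximality, the two models are equal.
\end{proof}

\begin{lemma}\label{lem:cycles}
Let $(T_1,U_1),\dots,(T_m,U_m)$ be distinct regular models of $P$, and let $x^i$ be the indicator function of $T_i$.
Then $\dg{P}$ has choice cycles $C_{ij}=C_{ji}$, for $i\ne j$, such that:
\begin{enumerate}
\item[(a)] $x^i$ and $x^j$ restrict to the two phases of $C_{ij}$;
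\item[(b)] for each $i$, the graph $\bigcup_{j\ne i}C_{ij}$ has no cycle on which $x^i$ is identically $1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $T_i=\Gamma(U_i)$, we can order $T_i$ by derivation.
That is, there is a linear order $<_i$ on $T_i$ such that each $v\in T_i$ is the head of a rule $r_i(v)$ whose negative body avoids $U_i$ and whose positive body consists of atoms $u<_i v$.
Fix these orders and rules.

For a pair $\{i,j\}$, let $\Delta=(T_i\setminus U_j)\cup(T_j\setminus U_i)$.
This set is non-empty by Lemma~\ref{lem:conflict}, and $x^j=1-x^i$ on it.
Take $v\in T_i\setminus U_j$ and $r=r_i(v)$.
As $v\notin U_j=\Gamma(T_j)$, either $\nbody{r}$ meets $T_j$ or $\pbody{r}\not\subseteq U_j$.
In the first case, $v$ receives a negative arc from $T_j\setminus U_i$.
In the second, it receives a positive arc from some $u\in T_i\setminus U_j$ with $u<_i v$.
Select one such arc, and proceed symmetrically for $v\in T_j\setminus U_i$.

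Following the selected arcs backwards gives a cycle $C_{ij}$ in $\Delta$.
Its negative arcs are exactly those that pass between the two parts of $\Delta$.
Hence it is positive and satisfies~(a).
Each arc $uv$ of $C_{ij}$ with both ends in $T_i$ has $u<_i v$, which gives~(b).
Finally, if $C_{ij}$ had no negative arc, then $x^i$ or $x^j$ would be identically $1$ on it, contrary to~(b).
\end{proof}

For lower bounds we use the following \emph{padding} operation.
Suppose that $\dg{P}$ is a spanning subgraph of $G$ and that every atom is the head of a rule.
For each missing arc, entering $v$ say, add a copy of a rule with head $v$ and append the literal of that arc to its body.
This leaves $\Gamma$ unchanged and makes the DG equal to $G$.

\begin{proposition}\label{prop:lower}
Every signed graph $G$ satisfies $s(G)\ge2^{\nu(G)}$.
\end{proposition}
\begin{proof}
Take $\nu(G)$ disjoint choice cycles.
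Give each of their vertices $v$ the rule $v\gets\ell$, where $\ell$ is the literal of the cycle arc entering $v$.
Make all other atoms facts.
This LP is tight, and its supported models are obtained by choosing a phase of each cycle.
Now apply padding.
\end{proof}

\subsection{A Bound for All Programs}

\begin{definition}
A \emph{switch} is a pair $(C,\varphi)$, where $C$ is a choice cycle and $\varphi$ is one of its phases.
Two switches $(C,\varphi)$ and $(C',\varphi')$ \emph{agree} if $\varphi(v)=\varphi'(v)$ for at least one common vertex $v$.
We let $\kappa(G)$ be the least number of families of pairwise agreeing switches that together contain a switch of every choice cycle of $G$.
\end{definition}

The next proof uses the familiar fact that $k$ bipartite graphs cannot cover a complete graph on more than $2^k$ vertices (see, e.g.,~\cite{KS67}).

\begin{theorem}\label{thm:kappa}
Let $P$ be an LP and $G=\dg{P}$. Then
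\[
|\sm{P}|\le|\reg{P}|\le2^{\kappa(G)}
\qquad\text{and}\qquad
\kappa(G)\le\tau(G)\le\tau^+(G).
\]
\end{theorem}
\begin{proof}
For a vertex $u$, the switches $(C,\varphi)$ with $u\in V(C)$ and $\varphi(u)=1$ agree pairwise.
They include a switch of every choice cycle through $u$.
Hence $\kappa(G)\le\tau(G)$.

Let $\mathcal F_1,\dots,\mathcal F_k$ be families as in the definition, with $k=\kappa(G)$.
Apply Lemma~\ref{lem:cycles} to all the regular models of $P$.
Let $A_i$ be the set of indices $a$ for which some $(C,\varphi)\in\mathcal F_a$ has $\varphi=x^i|_{V(C)}$.
It suffices to show that the sets $A_i$ are distinct.

Let $i\ne j$.
Some $\mathcal F_a$ contains a switch $(C_{ij},\varphi)$.
By symmetry we may assume that $x^i=\varphi$ and $x^j=1-\varphi$ on $C_{ij}$, so that $a\in A_i$.
Every $(C',\varphi')\in\mathcal F_a$ has a vertex $v$ on $C_{ij}$ with $\varphi'(v)=\varphi(v)\ne x^j(v)$.
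Therefore $a\notin A_j$.
\end{proof}

\begin{corollary}\label{cor:classes}
Let $G$ have no negative cycle.
If its choice cycles can be divided into $k$ classes of pairwise intersecting cycles, then $\kappa(G)\le k$ and $s(G)\le2^k$.
In particular, $s(G)\le2$ if and only if $\nu(G)\le1$.
\end{corollary}
\begin{proof}
Give every choice cycle the phase induced by a fixed balancing.
Intersecting cycles then yield agreeing switches.
Apply Theorem~\ref{thm:kappa} and Proposition~\ref{prop:lower}.
\end{proof}

The gap between $\kappa$ and $\tau$ is unbounded.
The graph below is of the type used to show that cycles through prescribed vertices lack the Erd\H{o}s--P\'osa property (see~\cite{KKKK13}).

\begin{example}\label{ex:cylinder}
For $k\ge1$, let $G_k$ have the vertices $(i,j)$ with $i\in\mathbb Z_{4k}$, $0\le j\le2k$ and $i+j$ even.
Its arcs are $(i,j)\to(i+1,j\pm1)$, whenever both ends exist.
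An arc is negative if and only if it has an end in row $j=0$.
Each visit to row $0$ uses two negative arcs.
So $G_k$ has no negative cycle, and its choice cycles are the cycles that visit row $0$.

Draw $(i,j)$ at angle $2\pi i/(4k)$ and radius $1+j$, with arcs that are linear in polar coordinates.
This is a plane drawing in which every cycle surrounds the origin.
Two disjoint cycles are therefore nested, and the outer one cannot visit row $0$.
Hence $\nu(G_k)=\kappa(G_k)=1$ and $s(G_k)=2$.

For each even $a\in\mathbb Z_{4k}$, the vertices $(i,d(i,a))$ form a choice cycle, where $d$ is the cyclic distance.
Every vertex lies on at most two of these $2k$ cycles, so $\tau(G_k)\ge k$.
As $G_k$ has $n=2k(2k+1)$ vertices, the bounds $2^{\tau^+}$ and $2^\tau$ are both $2^{\Omega(\sqrt n)}$, while Theorem~\ref{thm:kappa} gives the exact value $2$.
\end{example}

\subsection{Planar Dependence Graphs}

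We now determine the order of $\log s(G)$ for planar graphs without negative cycles.
Example~\ref{ex:cylinder} shows that the choice cycles cannot always be met by few vertices.
We prove instead that the \emph{discs} they bound can be met by $O(\nu)$ points.
We then use these points to describe a model by $O(\nu)$ bits on average.

A set of points \emph{pierces} a family of sets if it meets each of them.
We need the case $\lambda\le4$ of the main theorem of Ding, Seymour and Winkler.

\begin{theorem}[\cite{DSW94}]\label{thm:dsw}
Consider a finite family of non-empty finite sets with at most $t$ pairwise disjoint members.
Suppose that there are no five members of which every two share an element lying in none of the other three.
Then the family is pierced by at most $g(t)=176(t+7)\binom{t+4}{4}^2$ elements.
\end{theorem}

A \emph{cone} of a digraph is the set of vertices reachable from one vertex, its \emph{apex}, which is included.
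The next two lemmas adapt to cones the arguments developed for balls in undirected graphs in~\cite{CEV07,BCE21}.
They also use the sampling method of~\cite{CS89}.

\begin{lemma}\label{lem:minor}
Let $X_1,\dots,X_n$ be non-empty connected vertex sets of a planar digraph, such that no vertex of $X_j$ is reachable from $X_i$ when $i\ne j$.
Let $I(w)$ be the set of indices $i$ such that $w$ is reachable from $X_i$.
Then the graph on $\{1,\dots,n\}$ whose edges are the sets $I(w)$ of size two is planar.
\end{lemma}
\begin{proof}
The set $I(w)$ can only grow along a directed path.
Hence $B_i=\{w:I(w)=\{i\}\}$, which contains $X_i$, is connected.
If $I(w)=\{i,j\}$, then directed paths from $X_i$ and $X_j$ to $w$ yield an undirected path from $B_i$ to $B_j$ whose inner vertices $u$ all have $I(u)=\{i,j\}$.
These inner vertices avoid every $B_h$, and they are different for different pairs.
So the graph in question is a minor of a planar graph.
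\end{proof}

\begin{lemma}\label{lem:cones}
Let $c_0=2g(769)$.
A family of cones of a planar digraph with at most $t$ pairwise disjoint members is pierced by at most $c_0t$ vertices.
\end{lemma}
\begin{proof}
We use induction on $t$, the case $t=0$ being trivial.
Keep only the distinct inclusion-minimal cones, so that no cone contains the apex of another.
Lemma~\ref{lem:minor}, applied to the apexes, gives:
\begin{itemize}
\item[$(*)$] In any subfamily, the pairs of cones that share a vertex lying in no other cone of the subfamily form a planar graph.
\end{itemize}
Since $K_5$ is not planar, Theorem~\ref{thm:dsw} applies to every subfamily.

Let $\mathcal B$ be a largest subfamily of pairwise disjoint cones.
We may assume that $|\mathcal B|=t$.
The \emph{trace} of a cone is the set of members of $\mathcal B$ that it meets, which is non-empty.
Call a cone \emph{large} if its trace has at least $9$ members, and \emph{small} otherwise.

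Let $\mathcal B'$ consist of pairwise disjoint large cones.
No vertex lies in three members of $\mathcal B\cup\mathcal B'$.
By $(*)$ we get $9|\mathcal B'|\le3(t+|\mathcal B'|)$, that is, $|\mathcal B'|\le t/2$.
By induction, at most $c_0t/2$ vertices pierce the large cones.

Define a graph $J$ on $\mathcal B$ by joining two members if some small cone meets both.
Consider a subgraph of $J$ with $n$ vertices and $e$ edges, and sample each of its vertices independently with probability $1/2$.
Each of the $e$ edges is, with probability at least $2^{-8}$, exactly the intersection of some trace with the sample.
The pairs with this property form a planar graph, by Lemma~\ref{lem:minor} applied to the sampled cones in the reversed digraph.
Taking expectations gives $2^{-8}e\le3n/2$, so $e\le384n$.
Consequently, $\mathcal B$ can be ordered so that each member has at most $768$ later neighbours in $J$.

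Group the small cones according to the first member of their trace.
The cones of one group meet at most $769$ members of $\mathcal B$ in total.
At most $769$ of these cones are pairwise disjoint, since otherwise an exchange would enlarge $\mathcal B$.
By Theorem~\ref{thm:dsw}, at most $g(769)t=c_0t/2$ vertices pierce the small cones.
\end{proof}

In the next two statements, $H$ is a digraph drawn in the plane and $S$ is a set of its arcs.
An \emph{$S$-cycle} is a cycle containing an arc of $S$, and $\nu$ is the maximum number of disjoint $S$-cycles.
We write $D(C)$ for the closed disc bounded by a cycle $C$.

\begin{lemma}\label{lem:discs}
Some set $Z$ of at most $2c_0\nu$ points of the plane meets $D(C)$ for every $S$-cycle $C$.
\end{lemma}
\begin{proof}
We may treat the connected components of $H$ separately, so assume that $H$ is connected.
By symmetry, it suffices to find at most $c_0\nu$ points for the counterclockwise $S$-cycles, which have their discs on the left.

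Let $l(e)$ and $r(e)$ be the faces to the left and right of an arc $e$.
Form a digraph $A$ whose vertices are the faces and the vertices of $H$.
It has an arc $r(e)\to l(e)$ for each arc $e$ of $H$, and an arc from each face to each vertex on its boundary.
The digraph $A$ is planar: represent each face by an interior point, and join this point, within the face, to the vertices and arc midpoints on the boundary.

For $e\in S$ lying on a counterclockwise cycle, let $Q_e$ be the cone of $A$ with apex $l(e)$.
Let $C$ be any counterclockwise cycle through $e$.
No arc of $A$ leaves the set of faces and vertices contained in $D(C)$.
Hence all members of $Q_e$ lie in $D(C)$, and in particular $r(e)\notin Q_e$.
It is therefore enough to pierce the cones $Q_e$.

Consider the arcs of $H$ that have a face of $Q_e$ on exactly one side.
They include $e$, and the side in question is always the left one.
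Around each vertex of $H$, these arcs alternately enter and leave.
So they decompose into cycles, one of which contains $e$.
All vertices of this $S$-cycle belong to $Q_e$.
Thus at most $\nu$ of the cones $Q_e$ are pairwise disjoint, and Lemma~\ref{lem:cones} applies.
\end{proof}

The following coding argument is the main step.

\begin{proposition}\label{prop:code}
Let $\mathcal Y$ be a set of maps $V(H)\to\{0,1\}$.
Suppose that for any two distinct members there is an $S$-cycle on which one is identically $0$ and the other is identically $1$.
Then $|\mathcal Y|\le2^{c\nu}$, where $c=28c_0+17$.
\end{proposition}
\begin{proof}
We may assume that $|\mathcal Y|\ge2$, so $\nu\ge1$.
Take $Z$ from Lemma~\ref{lem:discs}.
For a subset $R$ of the plane, let $w(R)$ be the maximum number of disjoint $S$-cycles drawn within $R$.

\medskip\noindent\emph{Step 1: a forest.}
Fix $y\in\mathcal Y$.
A \emph{block} is a connected component of $H[y^{-1}(0)]$ or $H[y^{-1}(1)]$ that contains an $S$-cycle.
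There are at most $\nu$ blocks.
For a block $K$, let $y(K)$ be the value of $y$ on $K$.
Its \emph{region} $R(K)$ is the union of the discs of its $S$-cycles, and we write $w(K)=w(R(K))$.

Suppose that $C$ and $C'$ are $S$-cycles of different blocks $K$ and $K'$, and that their discs meet.
The cycles are disjoint, so one of them, say $C$, lies in the interior of the disc of the other.
Since $K$ is connected and avoids $C'$, all of $K$ lies in this interior, and hence so does $R(K)$.
In this case,
\begin{equation}\label{eq:nested}
R(K)\subseteq D(C')\qquad\text{and}\qquad w(K)<w(D(C'))\le w(K').
\end{equation}
Thus the regions of two blocks are either disjoint or strictly nested.
Inclusion of regions makes the blocks a rooted forest, whose roots have the maximal regions.
We denote the parent of a non-root block $L$ by $L^+$.
Incomparable blocks have disjoint regions, and so
\begin{equation}\label{eq:delta}
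\delta(K):=w(K)-\sum_{L:\,L^+=K}w(L)\ge0,
\qquad
\sum_K\delta(K)=\sum_{K\text{ a root}}w(K)\le\nu.
\end{equation}

\medskip\noindent\emph{Step 2: a code.}
Fix a linear order on $Z$, and let $\rho(K)$ be the first point of $Z$ in $R(K)$.
For $z\in Z$, the blocks whose regions contain $z$ form a possibly empty path $K_1,K_2,\dots$, with $K_{i+1}=K_i^+$.
Those with $\rho(K_i)=z$ form an initial segment $K_1,\dots,K_\ell$, where possibly $\ell=0$.
For $i\le\ell$, put $d(K_i)=w(K_i)-w(K_{i-1})\ge1$, with the convention $w(K_0)=0$.

The \emph{record} of $z$ is a binary word.
For each $i=1,\dots,\ell$, it contains the bit $1$, the bit $y(K_i)$, and a codeword for $d(K_i)$.
It ends with the bit $0$ and the bit $y(K_{\ell+1})$, the latter taken to be $0$ if $K_{\ell+1}$ does not exist.
For positive integers $d$ we use Elias's prefix-free code~\cite{Eli75}, of length $1+2\lfloor\log_2d\rfloor\le3\sqrt d$.
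The \emph{word} of $y$ is the concatenation of the records of all $z\in Z$, in order.
Each record is self-delimiting, so no word is a proper prefix of another.

\medskip\noindent\emph{Step 3: different maps have different words.}
Let $C$ be an $S$-cycle on which $y$ is constant.
We claim that $C$ and the word of $y$ determine this constant.
Let $z$ be the first point of $Z$ in $D(C)$.
The block containing $C$ is some $K_i$ on the path of $z$.
For $j<i$, a disc of an $S$-cycle of $K_j$ meets $D(C)$ at $z$.
Since $w(K_j)<w(K_i)$, it follows from~\eqref{eq:nested} that
\[
R(K_j)\subseteq D(C)\qquad\text{and}\qquad w(K_j)<w(D(C))\le w(K_i).
\]
The inclusion gives $\rho(K_j)=z$, so $i\le\ell+1$.
Therefore $i$ is the least index $j\le\ell$ with $w(K_j)\ge w(D(C))$, or $\ell+1$ if there is no such index.
Both $i$ and $y(K_i)$ can thus be read from the record of $z$.
This proves the claim.
By the hypothesis on $\mathcal Y$, its members have distinct words.

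\medskip\noindent\emph{Step 4: the length of a word.}
Call a non-root block $L$ \emph{terminal} if $\rho(L)\ne\rho(L^+)$, and put
\[
W=\sum_{L\text{ terminal}}\sqrt{w(L)}.
\]
For $i\le\ell$, every child of $K_i$ other than $K_{i-1}$ is terminal, because its region misses $z$.
Hence, for every block $K$, the number $d(K)$ equals $\delta(K)$ plus the sum of $w(L)$ over the terminal children $L$ of $K$.
The square root is subadditive, and $\sqrt{\delta(K)}\le\delta(K)$ since $\delta(K)$ is a non-negative integer.
By~\eqref{eq:delta}, $\sum_K\sqrt{d(K)}\le\nu+W$.
Each block belongs to exactly one initial segment, so the word of $y$ has length at most
\begin{equation}\label{eq:length}
2|Z|+\sum_K\bigl(2+3\sqrt{d(K)}\bigr)\le2|Z|+5\nu+3W.
\end{equation}

Now choose the order on $Z$ uniformly at random.
Let $n(K)=|Z\cap R(K)|\ge1$.
For a non-root block $L$, write $a=n(L)$ and $a^+=n(L^+)$.
Then
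\[
\Pr[L\text{ is terminal}]=1-\frac a{a^+}\le\frac{\min(a^+-a,\,a)}a
\le\sum_{a\le q<\min(a^+,2a)}\frac2q,
\]
where $q$ runs over integers.
Let $\mathcal A_q$ be the set of non-root blocks $L$ with $n(L)\le q<\min(n(L^+),2n(L))$.
No member $L'$ of $\mathcal A_q$ is a proper ancestor of another member $L$, since this would give $n(L^+)\le n(L')\le q$.
So the members of $\mathcal A_q$ have disjoint regions, each containing more than $q/2$ points of $Z$.
It follows that $|\mathcal A_q|\le2|Z|/q$ and $\sum_{L\in\mathcal A_q}w(L)\le\nu$.
By the Cauchy--Schwarz inequality,
\[
\mathbb E[W]\le\sum_{q\ge1}\frac2q\sum_{L\in\mathcal A_q}\sqrt{w(L)}
\le\sum_{q\ge1}\frac2q\sqrt{\frac{2|Z|\nu}q}
\le8\sqrt{|Z|\nu}\le4(|Z|+\nu).
\]

By~\eqref{eq:length}, the word of each $y\in\mathcal Y$ has expected length at most $14|Z|+17\nu\le c\nu$.
Hence, for some order on $Z$, the average length over $\mathcal Y$ is at most $c\nu$.
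By Kraft's inequality, a prefix-free set of $|\mathcal Y|$ binary words has average length at least $\log_2|\mathcal Y|$.
\end{proof}

\begin{theorem}\label{thm:planar}
There is an absolute constant $c$ with the following property.
Let $P$ be an LP, $G=\dg{P}$, and $X$ a set of atoms.
Suppose that every strong component of $G-X$ that contains a choice cycle is planar and has no negative cycle.
Then
\[
|\sm{P}|\le|\reg{P}|\le2^{|X|+c\,\nu(G-X)}.
\]
In particular, every planar signed graph $G$ without negative cycles satisfies
\[
2^{\nu(G)}\le s(G)\le2^{c\,\nu(G)}.
\]
\end{theorem}
\begin{proof}
Let $H$ be the disjoint union of the strong components of $G-X$ that contain a choice cycle.
Draw $H$ in the plane, let $S$ be its set of negative arcs, and let $b$ be a balancing of $H$.
The $S$-cycles of $H$ are exactly the choice cycles of $G-X$.

Apply Lemma~\ref{lem:cycles} to all the regular models of $P$.
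Divide them into at most $2^{|X|}$ classes according to $x^i|_X$.
If $i\ne j$ are in the same class, then $C_{ij}$ avoids $X$, and so it is an $S$-cycle of $H$.
Define $y^i=x^i+b\pmod2$ on $V(H)$.
Since $b$ restricts to a phase of $C_{ij}$, the maps $y^i$ and $y^j$ are constant on $C_{ij}$, with different values.
By Proposition~\ref{prop:code}, each class has at most $2^{c\,\nu(G-X)}$ members.
For the last assertion, take $X=\emptyset$ and use Proposition~\ref{prop:lower}.
\end{proof}

If $X$ meets all positive cycles, then the hypothesis of Theorem~\ref{thm:planar} is vacuous and $\nu(G-X)=0$.
So~\eqref{eq:old} is a special case of the theorem.

\subsection{Graphs Allowing at Most Two Stable Models}

By~\cite{LZ04} and Proposition~\ref{prop:lower}, $s(G)\le1$ holds exactly when $G$ has no choice cycle.
We now settle the next case, with no assumption on planarity or negative cycles.
In this subsection, $\{i,j,h\}=\{1,2,3\}$ whenever the three indices refer to a triad.

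\begin{definition}
A \emph{triad} consists of three choice cycles $C_{ij}=C_{ji}$ and three maps $x^i\colon V(C_{ij})\cup V(C_{ih})\to\{0,1\}$ such that, for all choices of the indices:
\begin{enumerate}
\item[(T1)] $x^i$ and $x^j$ restrict to the two phases of $C_{ij}$;
\item[(T2)] $C_{ij}\cup C_{ih}$ has no cycle on which $x^i$ is identically $1$.
\end{enumerate}
\end{definition}

If $G$ has no cycle made of positive arcs, then (T2) follows from (T1).

\begin{theorem}\label{thm:triad}
For a signed graph $G$, the following are equivalent:
\begin{enumerate}
\item[(i)] some LP with DG $G$ has at least three stable models;
\item[(ii)] some LP whose DG is a subgraph of $G$ has at least three regular models;
\item[(iii)] $G$ has a triad.
\end{enumerate}
\end{theorem}
\begin{proof}
Clearly (i) implies (ii), and (ii) implies (iii) by Lemma~\ref{lem:cycles}.
Assume (iii).
If two cycles of the triad are disjoint, then Proposition~\ref{prop:lower} gives (i).
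So suppose that they meet pairwise.
No vertex lies on all three, since the three maps would take pairwise different values there.
Call a vertex a \emph{junction} if it lies on two of the cycles.
All three maps are defined at each junction.

For $v$ on $C_{ij}$, let $\ell_{ij}(v)$ be the literal of the arc of $C_{ij}$ entering $v$.
Extend $x^h$ to the non-junction vertices of $C_{ij}$ by moving forward from the junctions and letting $x^h(v)$ be the value of $\ell_{ij}(v)$ under $x^h$.
Outside the three cycles, let all three maps be $1$.
Define an LP $P$ as follows.
\begin{itemize}
\item A vertex outside the three cycles is a fact.
\item A non-junction vertex $v$ of $C_{ij}$ has the rule $v\gets\ell_{ij}(v)$.
\item A junction $v$ of $C_{ij}$ and $C_{ih}$ with $x^i(v)=1$ has the rule $v\gets\ell_{ij}(v)\land\ell_{ih}(v)$.
\item A junction $v$ of $C_{ij}$ and $C_{ih}$ with $x^i(v)=0$ has the rules $v\gets\ell_{ij}(v)$ and $v\gets\ell_{ih}(v)$.
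\end{itemize}
By (T1), the literal $\ell_{ij}(v)$ has the same value as $v$ under both $x^i$ and $x^j$.
At a junction of $C_{ij}$ and $C_{ih}$ we also have $x^j(v)=x^h(v)=1-x^i(v)$.
It follows that the three distinct states $x^1,x^2,x^3$ are supported models of $P$.

It remains to show that every atom $v$ with $x^i(v)=1$ belongs to $\Gamma(x^i)$.
This is clear for facts.
If $v$ lies on $C_{ij}\cup C_{ih}$, then it has a rule whose body is true in $x^i$ and uses only literals of arcs of $C_{ij}\cup C_{ih}$ entering $v$.
Indeed, the only case to check, up to symmetry, is a junction of $C_{ij}$ and $C_{jh}$.
There $x^j(v)=0$, so the rule $v\gets\ell_{ij}(v)$ is present.
By (T2), the true atoms of $C_{ij}\cup C_{ih}$ can therefore be derived in a topological order.
If $v$ lies only on $C_{jh}$, go backwards along $C_{jh}$ until a negative arc or a junction is reached.
All literals met on the way are true in $x^i$, and the corresponding rules derive $v$.

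Thus the three states are stable models, and padding gives (i).
\end{proof}

\begin{example}
The LP $a\gets\dng b\land\dng c$; $b\gets\dng a\land\dng c$; $c\gets\dng a\land\dng b$ has three stable models.
The three cycles of length two in its DG form a triad.
Here $\nu=1$, so Corollary~\ref{cor:classes} fails when negative cycles are allowed.
\end{example}

The graphs of Example~\ref{ex:cylinder} have many cycles of positive arcs.
Theorem~\ref{thm:triad} shows that~\eqref{eq:old} can be arbitrarily far from the truth even without positive arcs.

\begin{proposition}\label{prop:negative}
For every $k\ge1$ there is a signed graph $H_k$, all of whose arcs are negative, with $\tau(H_k)>k$ and $s(H_k)=2$.
\end{proposition}
\begin{proof}
Let $N\ge k(12k+5)$ be an odd multiple of $3$.
The vertices of $H_k$ are the pairs $(t,j)$, with column $t\in\mathbb Z_N$ and row $0\le j\le2k+1$.
It has all arcs $(t,j)\to(t+1,j)$, and in addition the following, whenever both ends exist:
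\[
\begin{array}{ll}
(t,j)\to(t+1,j-1) & \text{if } t\equiv0\pmod3,\\
(t,j)\to(t+1,j+1) & \text{if } t\equiv1\pmod3,\\
(t,0)\to(t+1,1)\text{ and }(t,1)\to(t+1,0) & \text{if } t\equiv2\pmod3.
\end{array}
\]

Let $X$ be a set of at most $k$ vertices.
It misses two rows $2a$ and $2a+1$ with $0\le a\le k$, and it misses $12k+4$ consecutive columns.
Run two paths along these rows.
Within the free columns, shift them together to rows $0$ and $1$, exchange them once, and shift them back.
This takes $4a+1$ moves, and each move is available in any three consecutive steps.
The two paths now form one cycle of length $2N$, which is a choice cycle avoiding $X$.
Hence $\tau(H_k)>k$, and $s(H_k)\ge2$ by Proposition~\ref{prop:lower}.

In a triad, no two of the switches induced by $x^1$ on $C_{12}$, by $x^2$ on $C_{23}$ and by $x^3$ on $C_{13}$ agree.
By Theorem~\ref{thm:triad}, it suffices to rule out three such switches in $H_k$.
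For a switch $\sigma=(C,\varphi)$ and $t\in\mathbb Z$, put
\[
R_\sigma(t)=\{j:(t\bmod N,j)\in V(C)\text{ and }\varphi(t\bmod N,j)\equiv t\!\!\pmod2\}.
\]
All arcs are negative, so the arcs of $C$ match $R_\sigma(t)$ bijectively with $R_\sigma(t+1)$.
Since $N$ is odd, $R_\sigma(t+N)=R_{\bar\sigma}(t)$, where $\bar\sigma=(C,1-\varphi)$.
As $C$ meets every column, all these sets are non-empty.

Consider a set of switches no two of which agree.
Their sets $R_\sigma(t)$ are pairwise disjoint for each $t$.
Call the switch that owns the largest row the \emph{leader} at time $t$.
Two disjoint arcs between consecutive columns preserve the order of the rows, unless they exchange rows $0$ and $1$.
So the leader can change only when the largest row is $1$.

For the set $\{\sigma,\bar\sigma\}$, the leaders at times $0$ and $N$ differ.
Hence every switch $\sigma$ has $R_\sigma(t)\subseteq\{0,1\}$ for some $t$.
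For a set of three switches, the largest row is always at least $2$.
The leader then never changes and always owns a row outside $\{0,1\}$, a contradiction.
\end{proof}

\section{Discussion}
\label{sec:discussion}

\subsection{Packing and covering}

If an LP is tight and its DG has no negative cycle, then every cycle is a choice cycle.
For planar DGs of this kind, $\tau=O(\nu)$ is already known~\cite{RS96,GW98}.
The new content of Theorem~\ref{thm:planar} therefore lies in programs with positive recursion, where Example~\ref{ex:cylinder} excludes any bound on $\tau$ in terms of $\nu$.
The theorem also combines information on both kinds of cycles, a direction suggested in~\cite{TB24}.
If $G$ is planar and $\tau^-$ atoms meet all its negative cycles, it gives $s(G)\le2^{\tau^-+c\,\nu(G)}$.

\subsection{Consequences for Boolean networks}

Consider a BN whose signed influence graph is a subgraph of $H_k$.
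Each of its update functions is non-increasing, and so it is a disjunction of conjunctions of negated in-neighbours.
Its fixed points are thus the stable models of a tight LP whose DG is a subgraph of $H_k$.
Since $H_k$ has no triad, the BN has at most two fixed points, although $\tau^+(H_k)>k$.
Hence the maximum number of fixed points on a signed graph has no lower bound that tends to infinity with $\tau^+$.

\section{Conclusion and Future Work}
\label{sec:conclusion}

We replaced the positive feedback bound by the bound $2^\kappa$, which holds for the regular models of every finite LP.
We determined the maximum number of stable models, up to a constant factor in the exponent, for planar DGs without negative cycles.
We also characterized the DGs that allow at most two stable models.

The results are structural, and we do not claim that $\kappa$, $\nu$ or triads can be found efficiently.
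The constant $c$ given by our proof is very large, and its best value remains to be found.
Two further questions are whether Theorem~\ref{thm:planar} extends to other surfaces, and whether Theorem~\ref{thm:triad} has an equally simple analogue for four or more models.

\begin{thebibliography}{99}

\bibitem{Ara08} J.~Aracena. Maximum number of fixed points in regulatory Boolean networks. \emph{Bull. Math. Biol.} 70, 2008.

\bibitem{ARS17} J.~Aracena, A.~Richard and L.~Salinas. Number of fixed points and disjoint cycles in monotone Boolean networks. \emph{SIAM J. Discrete Math.} 31, 2017.

\bibitem{BCE21} N.~Bousquet, W.~Cames van Batenburg, L.~Esperet, G.~Joret, W.~Lochet, C.~Muller and F.~Pirot. Packing and covering balls in graphs excluding a minor. \emph{Combinatorica} 41, 2021.

\bibitem{CEV07} V.~Chepoi, B.~Estellon and Y.~Vax\`es. Covering planar graphs with a fixed number of balls. \emph{Discrete Comput. Geom.} 37, 2007.

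\bibitem{CS89} K.~L. Clarkson and P.~W. Shor. Applications of random sampling in computational geometry, II. \emph{Discrete Comput. Geom.} 4, 1989.

\bibitem{DSW94} G.~Ding, P.~Seymour and P.~Winkler. Bounding the vertex cover number of a hypergraph. \emph{Combinatorica} 14, 1994.

\bibitem{Eli75} P.~Elias. Universal codeword sets and representations of the integers. \emph{IEEE Trans. Inform. Theory} 21, 1975.

\bibitem{Fag94} F.~Fages. Consistency of Clark's completion and existence of stable models. \emph{Methods of Logic in Computer Science} 1, 1994.

\bibitem{FS15} J.~K. Fichte and S.~Szeider. Backdoors to tractable answer set programming. \emph{Artif. Intell.} 220, 2015.

\bibitem{GL88} M.~Gelfond and V.~Lifschitz. The stable model semantics for logic programming. In \emph{Proc. ICLP/SLP}, 1988.

\bibitem{GW98} M.~X. Goemans and D.~P. Williamson. Primal-dual approximation algorithms for feedback problems in planar graphs. \emph{Combinatorica} 18, 1998.

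\bibitem{KS67} G.~Katona and E.~Szemer\'edi. On a problem of graph theory. \emph{Studia Sci. Math. Hungar.} 2, 1967.

\bibitem{KKKK13} K.~Kawarabayashi, D.~Kr\'al', M.~Kr\v{c}\'al and S.~Kreutzer. Packing directed cycles through a specified vertex set. In \emph{Proc. SODA}, 2013.

\bibitem{LZ04} F.~Lin and X.~Zhao. On odd and even cycles in normal logic programs. In \emph{Proc. AAAI}, 2004.

\bibitem{Prz90} T.~C. Przymusinski. The well-founded semantics coincides with the three-valued stable semantics. \emph{Fund. Inform.} 13, 1990.

\bibitem{RS96} B.~A. Reed and F.~B. Shepherd. The Gallai--Younger conjecture for planar graphs. \emph{Combinatorica} 16, 1996.

\bibitem{TB24} V.-G. Trinh and B.~Benhamou. Static analysis of logic programs via Boolean networks. arXiv:2407.09015, 2024.

\bibitem{TBSF24} V.-G. Trinh, B.~Benhamou, S.~Soliman and F.~Fages. Graphical conditions for the existence, unicity and number of regular models. In \emph{Proc. ICLP}, 2024. arXiv:2502.09220.

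\bibitem{TBSF25} V.-G. Trinh, B.~Benhamou, S.~Soliman and F.~Fages. On the Boolean network theory of Datalog$^\neg$. arXiv:2504.15417, 2025.

\bibitem{YY94} J.-H. You and L.~Y. Yuan. A three-valued semantics for deductive databases and logic programs. \emph{J. Comput. System Sci.} 49, 1994.

\end{thebibliography}
\end{document}
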